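# Minimum Relative Entropy in Closed Loop: From a Factor log T to a Factor log log K

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian control rule, better known in bandit problems as Thompson sampling, minimizes the relative entropy from an unknown expert when past actions are held fixed. In operation, however, the agent chooses those actions itself. This paper asks how far the rule then is from the minimum of its own criterion. For $K$ independent arms and horizon $T$, the worst-case ratio to the minimum is shown to be $(1+o(1))\ln T$ for every fixed $K\ge2$. A loss of this order is shared by every agent with nearly optimal Bayesian regret. An explicit rule without look-ahead is then constructed whose ratio is $O(\log\log K)$, for every product prior and at all horizons simultaneously. This order is optimal among rules that act on the posterior over the arms' scores. Rules that only reweight Thompson's probabilities lose at least a power of $\log K$.

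## 1. Introduction

Suppose that a designer has one expert for each environment that might occur, and wants a single agent that behaves like whichever expert is the right one. Ortega and Braun (2010) cast this as a coding problem. The agent is charged the relative entropy from the right expert, and its past actions enter as interventions. The minimizer is the *Bayesian control rule*, which draws an expert from the posterior and follows it for one step. For bandits this is the algorithm of Thompson (1933).

In that derivation, the weight of a history does not depend on the agent being optimized. Once the agent is coupled to an environment, its actions determine which histories occur. It can accept a longer code today in order to obtain observations that shorten all later codes. Hence one may ask: *does the Bayesian control rule approximately minimize the relative entropy along the stream that it generates, and if not, which simple rule does?*

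There is recent reason for optimism. Settling a conjecture of Guha and Munagala (2014), Sellke and Valiant (2026) proved that on independent arms Thompson sampling makes at most twice as many expected mistakes as any other agent. The probability of a mistake is the total variation distance from the expert. Thus the rule is within a factor two of optimal if total variation replaces relative entropy.

For relative entropy itself the answer is different. The rule loses a factor $\ln T$, and so does any agent with a constant guarantee for mistakes. The main result is that the dependence on the horizon can nevertheless be removed. Each arm has to be played in proportion to its contribution to the entropy, and a share of the effort has to go to the first $O(\log\log K)$ arms of a posterior sample. The resulting ratio is $O(\log\log K)$, and a matching lower bound is proved.

Section 2 defines the criterion. Section 3 examines the exact minimizer and the Bayesian control rule, and constructs the new rule. Section 4 establishes its guarantee and the lower bounds. Section 5 works out a Bernoulli example, Section 6 covers limitations and earlier work, and Section 7 draws conclusions.

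## 2. Preliminaries

Proofs are deferred to the appendix.

**Notation.** Logarithms are natural, $0\ln(1/0):=0$, and $h$ is the binary entropy. For a vector $w$ and an index set $Q$, write $w(Q):=\sum_{i\in Q}w_i$.

**Environments.** The model is that of Sellke and Valiant (2026), with $K\ge2$ arms and a finite observation alphabet. Arm $i$ is a random element
$$Z_i=(S_i,O_{i,1},O_{i,2},\dots),$$
where $S_i\in\mathbb R$ is a hidden *score* and $O_{i,n}$ is the symbol returned by its $n$-th pull. The $Z_i$ are independent, and their laws are known but otherwise arbitrary. In a Bernoulli bandit, $S_i$ is the bias and the $O_{i,n}$ are the rewards.

**Experts.** Arms are ranked by score, with ties resolved in favor of the smaller index. The expert tailored to the environment always plays the first-ranked arm $a^*$.

**Beliefs.** A *belief* $\Pi$ is the posterior law of the scores and the unread symbols. It is always a product law. The random belief after one more pull of arm $i$ is denoted $\Pi^i$. Given $\Pi$, put
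$$p_i:=\Pr(a^*=i),\qquad H:=\sum_ip_i\ln\frac1{p_i},\qquad \varepsilon:=1-\max_ip_i .$$
Then
$$\max\{\varepsilon,\ \varepsilon\ln(1/\varepsilon)\}\le H\le\varepsilon\ln(eK/\varepsilon).\tag{1}$$
The lower bounds hold because every $p_i$ is at most $1-\varepsilon$, and all but a largest one are at most $\varepsilon$. The upper bound follows from Fano's inequality. The function $s\mapsto s\ln(eK/s)$ is increasing on $[0,1]$.

**Closed-loop criterion.** An *agent* $\mathbf P$ maps the history before round $t$ to a distribution $x_t$, from which the next arm is drawn. The relative entropy between the expert's action law and $x_t$ is $\ln(1/x_{t,a^*})$. Define
$$L_T(\mathbf P):=\mathbb E\sum_{t=1}^T\ln\frac1{x_{t,a^*}},\qquad L_T^*:=\inf_{\mathbf P}L_T(\mathbf P),\tag{2}$$
where the histories are generated by $\mathbf P$ itself. Given the history, playing $x$ has expected cost
$$c(p,x):=\sum_ip_i\ln\frac1{x_i}\ \ge H .$$

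The summands in (2) are the action terms of Ortega and Braun's criterion, with histories weighted by their actual probabilities. The observation terms are discussed in Section 6.1.

## 3. Closed-Loop Agents

### 3.1 The exact minimizer

**Theorem 1.** *Let $W_i:=\mathbb E\,L^*_{T-1}(\Pi^i)$. Then*
$$L_T^*(\Pi)=\min_x\Big\{c(p,x)+\sum_ix_iW_i\Big\},$$
*and for any minimizer there is a number $\gamma$ such that $x_i=p_i/(\gamma+W_i)$ whenever $p_i>0$.*

The minimizer therefore tilts the posterior toward arms whose observations are useful. Computing the tilt from this recursion requires a dynamic program over all beliefs.

### 3.2 The Bayesian control rule

The Bayesian control rule, BCR for short, plays $x=p$. This minimizes the present cost and ignores the $W_i$.

Consider an arm that is best with a small probability $\varepsilon$ and that one pull would resolve. The rule waits about $1/\varepsilon$ rounds for this pull. It pays about $\varepsilon\ln(1/\varepsilon)$ in each, and hence $\ln(1/\varepsilon)$ in total. A less patient agent obtains the same observation for about one nat. The next theorem shows that, to leading order, this is the worst case.

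**Theorem 2.** *For every bandit and every $T\ge1$,*
$$L_T(\mathrm{BCR})\le(\ln T+2\ln K+7)\,L_T^* .$$
*For every fixed $K\ge2$, there are Bernoulli bandits, one for each $T$, on which $L_T(\mathrm{BCR})\ge(1-o(1))(\ln T)\,L^*_T$ as $T\to\infty$.*

Planning more carefully for reward does not remove the loss.

**Theorem 3.** *For all $T\ge1$ and $\rho\ge1$, there is a two-armed Bernoulli bandit on which every agent $\mathbf P$ with at most $\rho$ times the minimal Bayesian regret satisfies*
$$L_T(\mathbf P)\ge\frac{\ln T}{9\rho}\,L_T^* .$$
*The same holds with the expected number of mistakes in place of regret.*

Ortega and Braun left open how their principle relates to Bayes-optimal control. By Theorem 3, no agent is always within constant factors of both optima in closed loop.

### 3.3 Construction of a horizon-free agent

Two changes to the rule are needed.

The first follows from the example above. An unlikely arm should be tried at the rate at which it generates cost. This suggests the weights
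$$w_i:=p_i\ln(e/p_i),\qquad \sum_iw_i=1+H .$$

The second is needed because the arms that carry the entropy may not be the best ones to examine. Most of $H$ may lie in a large crowd of arms that matter only if several other arms all have low scores. Finding one of those other arms to be good disposes of the entire crowd. Such an arm may rarely be the best, but it is often near the top. Accordingly, let
$$\lambda:=\lceil\ln\ln(eK)\rceil+4,\qquad r:=\min\{K,2\lambda\},$$
$$\nu_i:=\frac1r\Pr(\text{arm } i\text{ is among the } r\text{ best}).$$
To sample from $\nu$, one draws scores from the posterior and picks uniformly among the $r$ best arms of the draw.

### 3.4 Summary

> **Entropy-matching rule.** Given the current belief, play arm $i$ with probability
> $$x_i=\frac{p_i\ln(e/p_i)+H\,\nu_i}{1+2H}.\tag{3}$$

This rule, EM for short, uses only the posterior law of the scores. It needs neither the horizon nor any prediction of future observations.

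## 4. Competitiveness

### 4.1 Deleting a round

It is convenient to compare against an opponent that may separate prediction from action. A *forecaster* chooses in each round an arm $b$ and a distribution $f$, both as deterministic functions of its past observations. For fixed weights $\alpha,\beta>0$, its loss in that round is
$$\alpha\,\mathbf 1\{b\ne a^*\}+\beta\ln(1/f_{a^*}).$$
Let $\ell_i$ be its loss in the first round in which it pulls $i$, or in its last round if it never pulls $i$. The following lemma adapts the simulation argument of Sellke and Valiant to this loss.

**Lemma 4.** *Let an agent play $x=x(\Pi)$. Suppose that for every belief and every $1\le t\le T$, an optimal $t$-round forecaster satisfies*
$$c(p,x)\le\sum_ix_i\,\mathbb E\ell_i.\tag{4}$$
*Then the agent has $L_T\le(\alpha+\beta)L_T^*$.*

### 4.2 Thresholds

Fix a belief. For the analysis one may assume that the scores have no atoms. To arrange this, take independent uniform variables $U_i$ on $[0,1]$, and replace a score $S_i=s$ by
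$$\sum_j\Pr(S_j<s)+\sum_{j>i}\Pr(S_j=s)+U_i\Pr(S_i=s).$$
This randomized quantile transform gives independent atomless scores and almost surely preserves the ranking. Hence $p$ and $\nu$ are unchanged.

For a threshold $y\in[-\infty,\infty)$, define
$$g_i:=\Pr(S_i>y),\qquad D:=\mathbb E\big[\mathbf 1\{S_{a^*}\le y\}\ln(e/p_{a^*})\big].$$
The threshold should be high enough that few arms exceed it, and low enough that little entropy lies below it. The order $\log\log K$ comes from meeting both demands.

**Lemma 5.** *There is a threshold with $\sum_ig_i\le\lambda$, with $\nu_i\ge g_i/(4\lambda)$ for all $i$, and with $D\le H/4$.*

### 4.3 Persistence of entropy

As long as only low arms have been found, their weights $w_i$ limit what has been learned.

**Lemma 6.** *Fix the values of $Z_j$ for $j\in Q$, all with scores at most $y$, and let the other arms keep their laws. The resulting law $p'$ of $a^*$ and its entropy $H'$ satisfy*
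$$H'\ge H-w(Q)-D,\qquad 1-p'_i\ge1-p_i-w(Q)-D\quad\text{for all } i.$$

To remove most of the entropy, a forecaster must therefore either examine arms of large total weight $w$ or find an arm above the threshold. The two terms of (3) cover these two possibilities.

**Theorem 7.** *For every bandit and every $T\ge1$,*
$$L_T(\mathrm{EM})\le384\,\big(\lceil\ln\ln(eK)\rceil+4\big)\,L_T^* .$$

Since EM does not depend on $T$, averaging over horizons gives the same ratio under any nonincreasing discounting of the rounds.

### 4.4 Lower bounds

A *posterior rule* chooses $x_t$ as a function of $t$, $T$ and the posterior law of the scores. It is a *reweighting rule* if it uses that law only through $p$. Thus BCR is a reweighting rule and EM is a posterior rule.

**Theorem 8.** *For all sufficiently large $K$:*

*(a) For every posterior rule there are a $K$-armed bandit and a horizon with $L_T\ge\frac1{20}(\ln\ln K)\,L^*_T>0$.*

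*(b) For every reweighting rule there are a $K$-armed bandit and a horizon with $L_T\ge\frac1{20}(\ln K)^{1/4}\,L^*_T>0$.*

### 4.5 Summary

The best ratio that a posterior rule can guarantee over all bandits and horizons is $\Theta(\log\log K)$, and EM attains it. Part (b) of Theorem 8 shows that the term $\nu$ in (3) cannot be replaced by any function of $p$.

## 5. Example

The lower bound in Theorem 2 uses a different prior for each horizon. A gap of the same order already occurs for one fixed prior with two operation modes.

**Proposition 9.** *Let arm 1 have known bias $1/2$, and let arm 2 have bias $0$ or $3/4$ with equal probability. As $T\to\infty$,*
$$L_T(\mathrm{BCR})=\Theta(\ln^2T),\qquad L_T(\mathrm{EM})=\Theta(\ln T),\qquad L_T^*=\Theta(\ln T).$$

Order $\ln T$ failures are needed to make arm 2 negligible. The Bayesian control rule pays order $n$ nats while waiting for the $n$-th of them, whereas a constant price per failure is possible.

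## 6. Discussion

### 6.1 Critical issues

- *Observation terms.* The original criterion also charges the agent's predictions of its observations. The Bayesian predictor minimizes these terms, and their sum is then the mutual information between the operation mode and the history. This is at most the entropy of the prior over modes. The upper bounds therefore hold for the full criterion with that entropy added. The examples for Theorem 2 and Proposition 9 have two modes, so the extra cost is at most $\ln2$ and the gap of order $\ln T$ remains.
- *Constants.* The constant 384 has not been optimized. The bound of Theorem 7 improves on that of Theorem 2 only for extremely long horizons, and no empirical advantage is claimed.
- *Scope.* The upper bounds use independent arms and experts that play the best arm. Theorem 8 uses arms that disclose their score after a fixed number of pulls. It does not apply to agents that plan with the observation model, such as the one in Theorem 1.

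### 6.2 Relation to existing approaches

- *Competitive analysis.* The closest work is Sellke and Valiant (2026). The idea of deleting one round from an optimal strategy is theirs, and the upper bound in Theorem 2 uses their swapping lemma. Theorem 7 rests on Lemmas 5 and 6 instead. By Theorem 3, no agent with their guarantee for mistakes could satisfy it.
- *Coding and imitation.* Veness et al. (2025) revisit the coding view of the Bayesian control rule, and Ortega et al. (2021) train sequence models to implement it. Scoring an expert's actions on the learner's own histories is standard in interactive imitation learning (Ross et al., 2011). Here the expert's action is never shown to the agent.
- *Information and exploration.* Russo and Van Roy (2016) use the entropy of the best arm to bound regret. Top-two sampling (Russo, 2016) directs extra pulls to challengers in order to identify the best arm. The formula in Theorem 1 has the shape of inverse-gap weighting (Abe and Long, 1999).
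- *Scheduling.* The proof of Theorem 8 fixes the delays after seeing how the rule divides its effort. This device comes from non-clairvoyant scheduling (Motwani et al., 1994).

## 7. Conclusions

When an agent generates its own interventions, the Bayesian control rule is only the greedy solution of the minimum relative entropy problem. On a fixed number of independent arms, this costs a factor $(1+o(1))\ln T$ in the worst case. Matching entropy contributions and examining a few runners-up reduces the factor to $O(\log\log K)$, which is optimal for posterior rules. It remains open whether an efficient agent that uses the observation model can reach an absolute constant.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Conditioning on the first action and observation gives the recursion. The objective is lower semicontinuous on the simplex, so it has a minimizer, and $x_i>0$ there whenever $p_i>0$. Mass can be moved in either direction between two such arms. Their partial derivatives $W_i-p_i/x_i$ therefore share a common value $-\gamma$. ∎

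### A.2 Proof of Theorem 2

*Upper bound.* The following result is Lemma 1 of Sellke and Valiant (2026). Consider a deterministic strategy with a fixed finite number of rounds on independent arms. Let $b_i=i$ if it pulls arm $i$, and let $b_i$ be its last arm otherwise. Then
$$\sum_ip_i\Pr(b_i\ne a^*)\ge\frac u2,\qquad u:=1-\sum_ip_i^2.\tag{5}$$
For a single round this is immediate from $u\le2\varepsilon$.

Apply Lemma 4 with $\alpha=\ln(5eKT)+\ln(2eK)$ and $\beta=2$. Then $\alpha+\beta\le\ln T+2\ln K+7$, and it remains to show that $H\le\sum_ip_i\mathbb E\ell_i$.

Suppose that $\varepsilon\le1/(5T)$. By (1), $H\le\alpha/(5T)$. Always pulling the most probable arm and forecasting $p$ costs at most $T(\alpha\varepsilon+2H)\le3\alpha/5$. Starting with any other arm costs at least $4\alpha/5$. An optimal forecaster therefore starts with the most probable arm $i$, and
$$p_i\,\mathbb E\ell_i\ge\tfrac45\cdot2H\ge H .$$

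Suppose that $\varepsilon>1/(5T)$. By (5), it suffices to show that $2H/u\le\alpha$. One has $u\ge2\varepsilon(1-\varepsilon)$ and $u\ge\varepsilon$. If $\varepsilon\le1/2$, then (1) gives
$$\frac{2H}u\le(1+2\varepsilon)\ln\frac{eK}\varepsilon\le\ln(5eKT)+\ln(2eK)=\alpha .$$
If $\varepsilon>1/2$, then $2H/u\le2\ln(2eK)\le\alpha$.

*Lower bound.* Let $\mathcal B_\varepsilon$ be the bandit in which arm 1 has known bias $1/2$, and arm 2 has bias $1$ with probability $\varepsilon$ and bias $0$ otherwise. Any further arms have bias $0$. One pull of arm 2 identifies $a^*$. For $\varepsilon=(\ln T)/T$,
$$L_T(\mathrm{BCR})=h(\varepsilon)\,\frac{1-(1-\varepsilon)^T}{\varepsilon}\ge\Big(1-\frac1T\Big)\ln\frac1\varepsilon=(1-o(1))\ln T .$$
Another agent plays arm 2 with probability $s=\sqrt\varepsilon$ and arm 1 otherwise, until arm 2 has been pulled. It then plays $a^*$. Its cost is at most
$$\frac1s\Big(\varepsilon\ln\frac1s+\ln\frac1{1-s}\Big)=1+o(1).\qquad∎$$

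### A.3 Proof of Theorem 3

Use $\mathcal B_\varepsilon$ with $\varepsilon=1/(4\rho T)$. Here the regret is half the expected number of mistakes. Always playing arm 1 gives $T\varepsilon$ expected mistakes, so $\mathbf P$ makes at most $1/4$.

The event that $\mathbf P$ ever pulls arm 2 is independent of that arm's bias. Its probability $q$ thus satisfies $q(1-\varepsilon)\le1/4$, and so $q\le1/3$. Every round that starts with arm 2 untried costs at least $h(\varepsilon)$. Hence
$$L_T(\mathbf P)\ge\tfrac23\,T\varepsilon\ln\frac1\varepsilon\ge\frac{\ln T}{6\rho}.$$
Tossing a fair coin until arm 2 is pulled shows that $L_T^*\le2\ln2<3/2$. ∎

### A.4 Proof of Lemma 4

Let $V_t(\Pi)$ be the minimal expected loss of a $t$-round forecaster. It is finite and attained, since there are finitely many strategies for choosing arms and the posterior is an optimal forecast.

Any agent defines a randomized forecaster with $f=x_t$ and $b\sim x_t$. Since $1-z\le\ln(1/z)$, its expected loss is at most $(\alpha+\beta)L_T$. A randomized forecaster is a mixture of deterministic ones, so $V_T\le(\alpha+\beta)L_T^*$.

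Take an optimal $t$-round forecaster, and suppose that the next symbol of arm $i$ is supplied in advance. Simulate the forecaster for $t-1$ actual rounds. When it first asks for arm $i$, skip that round and hand it the supplied symbol. If this does not happen, its last round is omitted. The simulation has the original total loss minus $\ell_i$, and therefore
$$V_t(\Pi)\ge\mathbb E\ell_i+\mathbb EV_{t-1}(\Pi^i).$$
By (4) and induction from $L_0=V_0=0$, the given agent satisfies
$$L_t(\Pi)=c(p,x)+\sum_ix_i\mathbb EL_{t-1}(\Pi^i)\le\sum_ix_i\big(\mathbb E\ell_i+\mathbb EV_{t-1}(\Pi^i)\big)\le V_t(\Pi).\qquad∎$$

### A.5 Proof of Lemma 5

If $K\le\lambda$, take $y=-\infty$. Then $g_i=1$, $D=0$ and $\nu_i=1/K$, and all three claims hold. Otherwise, by continuity, choose $y$ with $\sum_ig_i=\lambda$.

If $K\le2\lambda$, then $\nu_i=1/K\ge g_i/(4\lambda)$. If $K>2\lambda$, Markov's inequality shows that, with probability at least $1/2$, fewer than $2\lambda$ arms other than $i$ exceed $y$. This event is independent of $S_i$. Thus $i$ is among the $2\lambda$ best with probability at least $g_i/2$, which gives the claim on $\nu_i$.

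It remains to bound $D$. Let $k$ be a most probable arm and put $\kappa:=\ln(eK)>3/2$. Then
$$\theta:=\prod_{i\ne k}(1-g_i)\le e^{1-\lambda}\le\frac1{20\kappa}.$$
Arm $k$ is not best if it lies below $y$ while another arm lies above. Hence $\varepsilon\ge(1-g_k)(1-\theta)$, and
$$\delta:=\Pr(S_{a^*}\le y)=(1-g_k)\theta\le\frac{\varepsilon\theta}{1-\theta}\le\frac{\varepsilon}{19\kappa}.$$
Since $\mathbb E[1/p_{a^*}]\le K$, Jensen's inequality on the event $\{S_{a^*}\le y\}$ gives $D\le\delta\ln(eK/\delta)$. By monotonicity, (1) and $1+\ln\kappa\le\kappa$,
$$D\le\frac{\varepsilon\ln(1/\varepsilon)+\varepsilon(\kappa+\ln\kappa+\ln19)}{19\kappa}\le\frac{2\kappa+3}{19\kappa}\,H\le\frac H4.\qquad∎$$

### A.6 Proof of Lemma 6

Put $q_j:=\Pr(a^*=j,\ S_j>y)$ for $j\notin Q$, and $q_j:=0$ for $j\in Q$. Clearly $q_j\le p_j$. Also $q_j\le p'_j$, because an arm that exceeds $y$ and beats the other arms outside $Q$ is best once the arms in $Q$ are fixed as stated. The definitions give
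$$\sum_j(p_j-q_j)\le\sum_j(p_j-q_j)\ln\frac e{p_j}\le w(Q)+D.\tag{6}$$

Let $\mu:=\sum_jq_j$. If $\mu>0$, then $p'$ is a mixture containing $q/\mu$ with weight $\mu$. Concavity and nonnegativity of entropy, together with $\mu\ln\mu\ge\mu-1$, yield
$$H'\ge\sum_jq_j\ln\frac\mu{q_j}\ge\sum_jq_j\ln\frac1{p_j}-(1-\mu)=H-\sum_j(p_j-q_j)\ln\frac e{p_j}.$$
The resulting bound is trivial if $\mu=0$. Furthermore, $1-p_i'\ge\mu-q_i\ge1-p_i-(1-\mu)$. Both claims now follow from (6). ∎

### A.7 Proof of Theorem 7

Since $x_i\ge p_i/(1+2H)$, one has $c(p,x)\le H+\ln(1+2H)\le3H$. It will be shown that every forecaster, with weights $\alpha=\beta=1$, satisfies
$$\sum_ix_i\,\mathbb E\ell_i\ge\frac H{64\lambda}.\tag{7}$$
Then (4) holds with $\alpha=\beta=192\lambda$, and Lemma 4 proves the theorem. Assume $H>0$, and take the threshold of Lemma 5.

*Stages.* Let $i_1,\dots,i_N$ be the distinct arms that the forecaster pulls, in order of first use. Put $Q_j:=\{i_1,\dots,i_j\}$, and let $\mathcal G_j$ be generated by these indices and the entire variables $Z_{i_1},\dots,Z_{i_j}$.

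Whether another new arm is pulled, which arm it is, and the forecast made in that round are all determined by $\mathcal G_j$. If there is no further new arm, $\mathcal G_j$ determines the last forecast. Given $\mathcal G_j$, the arms outside $Q_j$ retain their independent original laws, because the selection of $i_1,\dots,i_j$ did not involve them.

Let $\sigma_i=j$ if $i=i_{j+1}$, and let $\sigma_i=N$ if $i$ is never pulled. This is a stopping time. Define
$$\bar\ell_i:=\mathbb E[\ell_i\mid\mathcal G_{\sigma_i}],\qquad Y:=\sum_ix_i\bar\ell_i .$$
The left side of (7) is $\mathbb EY$.

Call a stage $j\in\{0,\dots,N\}$ *quiet* if all arms in $Q_j$ have scores at most $y$ and $w(Q_j)<H/2$. The quiet stages form an initial segment containing $0$. An expected logarithmic loss is at least the entropy, so Lemmas 5 and 6 give
$$\bar\ell_i\ge H/4\quad\text{whenever }\sigma_i\text{ is quiet}.\tag{8}$$
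Let $U$ be the set of pulled arms $i$ for which $\sigma_i$ is quiet.

*Contribution of one arm.* For every $i\in U$,
$$x_i\bar\ell_i\ge\frac H{64\lambda}\Big(g_i+\min\Big\{1,\frac{2w_i}H\Big\}\Big).\tag{9}$$
To see this, first let $p_i\le1/2$. The round defining $\ell_i$ pulls arm $i$, so both parts of Lemma 6 apply:
$$\bar\ell_i\ge\frac H4+\Big(\frac12-\frac{3H}4\Big)^+\ge\frac H4+\frac17\Big(\frac12-\frac{3H}4\Big)=\frac{1+2H}{14}.$$
Thus $x_i\bar\ell_i\ge w_i/14+Hg_i/(56\lambda)$, which implies (9).

Now let $p_i>1/2$. Then $w_i\ge1/2$ and $\nu_i\ge p_i/r\ge1/(4\lambda)$, so $x_i\ge1/(8\lambda)$. By (8), $x_i\bar\ell_i\ge H/(32\lambda)$, which again implies (9).

*Summation.* Let $A$ be the event that some arm in $U$ exceeds $y$. At most one arm in $U$ can do so. At a quiet stage, the next new arm $i$ exceeds $y$ with conditional probability $g_i$. Therefore
$$\Pr(A)=\mathbb E\,g(U).\tag{10}$$
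Almost surely,
$$Y\ge\frac H{64\lambda}\big(g(U)+\mathbf 1_{A^c}\big).\tag{11}$$
There are three cases.

1. On $A$, sum (9) over $U$.
2. If $w(U)\ge H/2$, sum (9) over $U$ and note that the minima add up to at least one.
3. Otherwise stage $N$ is quiet. Then (8) applies to every arm, pulled or not, and $Y\ge H/4$. This suffices because $g(U)\le\lambda$.

Taking expectations in (11) and using (10) proves (7). ∎

### A.8 Proof of Theorem 8

*Scores.* Let $\varepsilon=1/(10\ln K)$. There are three kinds of arms.

- One *favorite* has score $4$ with probability $1-\varepsilon$, and $0$ otherwise.
- Each of $n$ *guards* is either *up* or *down*. When up, the guards have distinct fixed scores in $(2,3)$. When down, they have score $0$.
- The other $N=K-n-1$ arms form the *crowd*. Its $j$-th member has score $1$ with probability $1/(N-j+1)$, and $0$ otherwise. The first member with score $1$ exists and is uniformly distributed.

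For (a), let $n=\lfloor\frac12\log_2\ln K\rfloor$, and let each guard be up with probability $1/2$.

For (b), let $n=\lfloor(\ln K)^{1/4}\rfloor$. The guard with the $j$-th highest up-score is up with probability $n/((n-j+1)n+1)$. Each guard is then the highest one up with probability $n/(n^2+1)$, and all are down with probability $1/(n^2+1)$. In particular, $p$ does not depend on how the guards are ordered. The order will be chosen below.

In both cases, all guards are down with probability at least $\frac12(\ln K)^{-1/2}$. The initial entropy thus satisfies $H\ge\frac12\varepsilon(\ln K)^{-1/2}\ln N$. For large $K$,
$$H_{\rm res}:=\varepsilon\ln\frac{e(n+1)}\varepsilon\le\frac H{2n},\qquad \varepsilon\ln\frac{eK}\varepsilon\le1-\ln2.\tag{12}$$

*Observations.* Fix such a $K$ and let $T$ be large. Let $x_t$ be the distribution that the rule prescribes in round $t$ when the posterior of the scores equals the prior. Put $B_i:=\sum_{t\le T}x_{t,i}$, and let $B$ be the sum of the $B_i$ over all arms except the favorite. In (b) these numbers do not depend on the order of the guards, so assign the lowest up-score to a guard with the smallest $B_i$.

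The favorite always returns a blank symbol. Every other arm $i$ returns blanks until pull number $d_i:=\lceil B_i+T^{2/3}\rceil$, at which it reveals whether its score is zero.

*Cost of the rule.* Until something is revealed, the rule draws its arms independently from the $x_t$, and independently of the scores. By Chebyshev's inequality, the probability that any arm reaches $d_i$ pulls is at most $KT^{-1/3}$. Both $H$ and $(1-\varepsilon)(1-x_{t,\rm fav})$ are lower bounds on $c(p,x_t)$. Hence, for large $K$ and then large $T$,
$$L_T\ge0.9\max\{TH,B\}.\tag{13}$$

*A better agent.* To *open* arm $i$, play the equal mixture of the current posterior of $a^*$ and the point mass at $i$, until the score of $i$ is known. This takes at most $2d_i$ rounds in expectation. The favorite always has posterior probability $1-\varepsilon$. By (1) and (12), each such round has conditional expected cost at most $1$.

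In (a), open the guards in increasing order of $B_i$ until one is up. If none is, open the whole crowd. The $j$-th guard in this order has $B_i\le B/(n-j+1)\le jB/n$. The expected sum of the $B_i$ over the opened arms is therefore at most
$$\sum_{j=1}^n2^{1-j}\,\frac{jB}n+2^{-n}B\le\frac{5B}n .$$

In (b), open the guard with the lowest up-score. If it is down, which has probability $1/(n+1)$, open the whole crowd. The corresponding expected sum is at most $2B/n$.

After either procedure, at most $n+1$ arms other than the favorite can still be best. The agent plays the posterior reached at that time in all remaining rounds, at an expected cost of at most $H_{\rm res}$ per round. For large $T$, (12) and (13) give
$$L_T^*\le\frac{10B}n+2K(T^{2/3}+1)+\frac{TH}{2n}\le\frac{10B+TH}n\le\frac{13}n\,L_T .$$
Moreover, $L_T^*\ge H>0$. Substituting the two values of $n$ proves both claims. ∎

### A.9 Proof of Proposition 9

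After $n$ failures and no success, arm 2 is best with probability $s_n=1/(1+4^n)$. The cost of BCR is the expected sum of its posterior entropies.

Condition on the bias being $0$, which has probability $1/2$. The number $G_n$ of rounds that BCR spends at $s_n$ is geometric with mean $1/s_n$. Let $N=\lfloor\log_4T\rfloor-2$. The sum $G_0+\dots+G_N$ has mean at most $4^{N+1}\le T/4$, so it is at most $T$ with probability at least $3/4$. Also $G_n\ge1/(2s_n)$ with probability at least $1/2$. For each $n\le N$, both events hold with probability at least $1/4$. Thus
$$L_T(\mathrm{BCR})\ge\frac12\sum_{n=0}^N\frac{h(s_n)}{8s_n}\ge\frac{\ln4}{16}\sum_{n=0}^Nn=\Omega(\ln^2T).$$

Another agent tosses a fair coin until arm 2 has been pulled $\lceil\log_4T\rceil$ times, and then plays the posterior reached at that time. This posterior is either a point mass or gives arm 2 probability at most $1/T$. Therefore
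$$L_T^*\le2\lceil\log_4T\rceil\ln2+\ln(eT)=O(\ln T).$$
The remaining bounds follow from these two and from Theorems 2 and 7. ∎
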